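# Sharp First-Order Bounds on the Bias of Empirical Bayes Weighted Means When Stratum Sizes Are Treated as Poisson

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a survey of $n$ strata, with $\kappa$ attempted interviews in each. To estimate a size-weighted proportion, Greenshtein (2025) suggested treating the known stratum sizes as Poisson observations and fitting a joint mixing distribution by nonparametric maximum likelihood. Consistency was left open. We show that, when the sizes need not follow this working model, the estimator can be inconsistent for every $\kappa\ge2$, even with full response.

We then find its worst-case large-sample bias to first order. Suppose the response probabilities are at least a fixed $\pi_0>0$, and the sizes are bounded and at least $m\ge\kappa$. As $\kappa\to\infty$, uniformly in $m$, the worst-case bias is $(1+o(1))\,C(\pi_0,\kappa/m)/\kappa$ for an explicit function $C$. In particular $C(\pi_0,0)=\sqrt{1-\pi_0}/(16\pi_0)$. Simply discarding the strata with no respondents gives a bias of at most $(1-\pi_0)^\kappa$. For the unweighted proportion and $\pi_0<1$, the constant $C(\pi_0,0)$ is also sharp over all finitely valued covariates treated in the same way.

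## 1. Introduction

The purpose of this paper is to determine what is lost when known weights enter a Nonparametric Empirical Bayes model as though they were noisy observations.

Let $(\pi_i,p_i,N_i)\sim H$, $i=1,\dots,n$, be i.i.d. Here $\pi_i$ is the response probability in stratum $i$, $p_i$ is the proportion of interest, and $N_i$ is the size of the stratum. Given these, there are $K_i\sim B(\kappa,\pi_i)$ respondents, of whom $X_i\sim B(K_i,p_i)$ answer positively. We observe $Y_i=(X_i,K_i,N_i)$, and the target is $\sum N_ip_i/\sum N_i$.

Section 5 of Greenshtein (2025) proposes the following method. Introduce a parameter $\lambda_i$, and act as if, given $\theta_i=(\pi_i,p_i,\lambda_i)$, the size $N_i$ were $Poisson(\lambda_i)$ and independent of $(X_i,K_i)$. Compute a Generalized Maximum Likelihood Estimator (GMLE) $\hat G$ of the distribution of $\theta$, and put $\eta_{\hat G}=E_{\hat G}(p\lambda)$. The resulting error for the weighted proportion is
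$$e_n=\frac{\eta_{\hat G}}{n^{-1}\sum N_i}-\frac{\sum N_ip_i}{\sum N_i}.$$

The method is offered there as a way of restoring exchangeability, without a claim of consistency. Since the sizes are given to the statistician, it is natural to ask how it behaves under a general $H$. A simple example shows the difficulty.

**Example 1.** Let $\pi\equiv1$, and let $(p,N)$ equal $(1/4,m)$ or $(3/4,m+1)$ with equal probabilities. Then $n^{-1}\sum N_iX_i/\kappa$ is unbiased and consistent for $E(pN)$. Nevertheless, for every $\kappa\ge2$ and all large $m$, $\eta_{\hat G}$ is inconsistent. For $\kappa=2$ its large-sample bias tends to $-3/40$ as $m\to\infty$, while the whole effect of weighting is $\mathrm{Cov}(p,N)=5/40$. The proof is in Subsection 2.1.

In this example the relative error vanishes as the strata grow. We shall see that under nonresponse it need not vanish, and we shall find how large it can be.

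**Basic Definitions**

Write
$$M=(X,\;K-X,\;\kappa-K),\qquad q=(\pi p,\;\pi(1-p),\;1-\pi).$$
The working density $f(y|\theta)$ is that of independent $M\sim Multinomial(\kappa,q)$ and $N\sim Poisson(\lambda)$. The parameter set is the unrestricted $\Theta=[0,1]^2\times[0,\infty)$, and $f_G=\int f(\cdot|\theta)\,dG(\theta)$.

Given a finitely supported law $P$ of $Y$, a *maximizer for $P$* is a distribution $G$ on $\Theta$ that maximizes $E_P\log f_G(Y)$. A GMLE (Kiefer and Wolfowitz, 1956) is a maximizer for the empirical law. We denote by $\Gamma(H)$ the set of maximizers for the true law of $Y$. Uniqueness is never assumed.

### 1.1 Earlier work: a brief review

Greenshtein and Ritov (2022) showed that in exponential families a GMLE reproduces the sample mean of the sufficient statistic. This identity holds for any data, but it does not cover the product $p\lambda$ or the ratio $p=q_1/(q_1+q_2)$. Greenshtein and Ritov (2026) give a consistency theorem for identifiable functionals, assuming that the data follow the mixture model. Patilea (2001) studies maximum likelihood in misspecified convex models and its convergence to a pseudo-true density. Our question is how far a functional of the pseudo-true mixing distribution can be from the truth.

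Biases of order $1/\kappa$ are familiar from the incidental parameter problem of Neyman and Scott (1948). Arellano and Bonhomme (2009) compute such biases for random-effects estimators with a misspecified parametric prior. Here the prior is unrestricted, and the bias comes from the artificial noise. Other Empirical Bayes treatments of covariates condition on them instead; see Fay and Herriot (1979), Cohen, Greenshtein and Ritov (2013), and Ignatiadis and Wager (2019). We know of no earlier upper or lower bound for the bias of the present method.

### 1.2 Overview and further preliminaries

Let $\tilde E(\cdot)=E(N\,\cdot)/EN$ be the size-biased expectation, and $\tilde P$ the corresponding probability. The target converges to $\tilde Ep$. The naive estimator takes the weighted average of $X_i/K_i$ over the strata with $K_i>0$, and converges to $\tilde E(p\,|\,K>0)$. If $\pi\ge\pi_0$, its large-sample bias is therefore at most
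$$\tilde P(K=0)\le(1-\pi_0)^\kappa. \tag{1}$$

For $0<\pi_0\le1$ and $0\le\varphi\le1$, define
$$C(\pi_0,\varphi)=\frac1{8\sqrt{\pi_0}}\;\max_{0\le s\le1}\sqrt{1-s^2}\left(\sqrt\varphi+s\sqrt{\varphi+\frac{1-\pi_0}{\pi_0}}\right). \tag{2}$$
Two special cases are
$$C(\pi_0,0)=\frac{\sqrt{1-\pi_0}}{16\,\pi_0},\qquad C(1,\varphi)=\frac{3\sqrt3}{32}\sqrt\varphi .$$

Theorems 1 and 2 show that, over populations with $\pi\ge\pi_0$ and bounded $N\ge m\ge\kappa$, the worst limiting value of $|e_n|$ is
$$(1+o(1))\,\frac{C(\pi_0,\kappa/m)}{\kappa}.$$
Here $n\to\infty$ first, and then $\kappa\to\infty$. For $\pi_0<1$ this is exponentially larger than (1), however large the strata are. It is attained by populations whose strata are almost equal in size.

The idea is as follows. The working model expects noise in $N$ that may be absent. The residuals of the fit are then less dispersed than the model predicts, and part of this deficit passes to the coordinates that really are noisy. The bias is an off-diagonal entry of the deficit matrix. We bound that matrix in every direction, and then attain the bound.

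**Structure of the paper.** Section 2 expresses the bias through residuals. Section 3 proves the upper bound, and Section 4 the matching lower bound. Section 5 tabulates the constant. Section 6 treats general covariates.

## 2. On the Residuals of a GMLE

### 2.1 Optimality conditions

Let $G$ be a maximizer for $P$. Draw $Y\sim P$, and then draw $\hat\theta=(\hat\pi,\hat p,\hat\lambda)$ from the working posterior $f(Y|\theta)\,dG(\theta)/f_G(Y)$. Let $\hat q$ correspond to $\hat\theta$. When $P$ is the true law, this draw is independent of the true $(\pi,p)$ given $Y$.

The next lemma is a form of the gradient criterion of Lindsay (1983). Its covariance inequality is, for normal kernels, the cluster stability condition of Rose, Gurewitz and Fox (1990).

**Lemma 1.** *We have $\hat\theta\sim G$. Almost surely, for all $\theta'\in\Theta$, $a\in\mathbb R^3$ and $t\in\mathbb R$,*
$$E\left[\frac{f(Y|\theta')}{f(Y|\hat\theta)}\,\Big|\,\hat\theta\right]\le1, \tag{3}$$
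$$E\big[e^{a\cdot M+tN}\,\big|\,\hat\theta\big]\le\Big(\sum_j\hat q_je^{a_j}\Big)^{\kappa}e^{\hat\lambda(e^t-1)}. \tag{4}$$
*Given $\hat\theta$, the vector $(M,N)$ has mean $(\kappa\hat q,\hat\lambda)$, and its covariance matrix is at most its covariance matrix under $f(\cdot|\hat\theta)$.*

*Proof.* Differentiating the criterion from $G$ towards a point mass gives
$$d(\theta'):=\sum_yP(y)\frac{f(y|\theta')}{f_G(y)}\le1 .$$
Since $\int d(\theta)\,dG(\theta)=1$, we have $d=1$ $G$-almost everywhere. Hence $\hat\theta\sim G$, and the law of $Y$ given $\hat\theta$ is $P(y)f(y|\hat\theta)/f_G(y)$. The left side of (3) is thus at most $d(\theta')$.

Taking $q'_j\propto\hat q_je^{a_j}$ and $\lambda'=\hat\lambda e^t$ gives (4). The two sides of (4) agree at the origin. So their gradients there are equal, and their Hessians are ordered. ∎

Suppose $N\le N_{\max}$. Moving mass from $\lambda>N_{\max}$ to $\lambda=N_{\max}$ does not decrease the likelihood, so maximizers exist by compactness. By Lemma 1, all of them are supported on $\{\lambda\le N_{\max}\}$.

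The sample space is finite, and $f_G(y)$ is weakly continuous in $G$. Passing to the limit in the inequality that defines a GMLE shows that, almost surely, every weak limit point of every sequence of GMLEs belongs to $\Gamma(H)$. Consequently, *almost surely every limit point of $e_n$ has the form*
$$b(H,G)=\frac{E(\hat p\hat\lambda)-E(pN)}{EN}=\tilde E(\hat p-p),\qquad G\in\Gamma(H). \tag{5}$$
The second equality uses $E(N|\hat\theta)=\hat\lambda$. From now on $P$ is the true law and $G\in\Gamma(H)$.

*Proof for Example 1.* By Lemma 1, $\hat\pi=1$, $\hat\lambda\in[m,m+1]$, and
$$E(\hat p\hat\lambda)-E(pN)=E[(\hat p-X/\kappa)(N-m)].$$
As $m\to\infty$, the Poisson probabilities of $m$ and $m+1$ under all $\lambda\in[m,m+1]$ are uniformly asymptotic to one another. So any limit point of the law of $\hat p$ maximizes the expected log-likelihood of $X$ alone. It therefore reproduces the law of $X$.

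In the corresponding limit, $X|\hat p\sim B(\kappa,\hat p)$ and
$$E(N-m\,|\,X,\hat p)=\gamma(X):=\frac{3^X}{3^X+3^{\kappa-X}}.$$
The limiting bias is $-\kappa^{-1}E\,\mathrm{Cov}(X,\gamma(X)\,|\,\hat p)$. It is negative, because $\gamma$ is strictly increasing and $P(0<X<\kappa)>0$. For $\kappa=2$, $\gamma$ is linear with slope $2/5$, and $E\,\mathrm{Var}(X|\hat p)=P(X=1)=3/8$. This gives $-3/40$. ∎

### 2.2 Assumptions and notation

Fix $\pi_0\in(0,1]$, and let $m\ge\kappa$.

**Assumption 1.** *Under $H$, $\pi\ge\pi_0$, and $N$ is a bounded integer variable with $N\ge m$.*

The upper bound on $N$ may depend on $H$, and it enters none of our estimates. All $O(\cdot)$ and $o(\cdot)$ terms in Sections 2 and 3 refer to $\kappa\to\infty$. They are uniform in $m$, $H$ and $G$.

By Lemma 1, $\hat\lambda\ge m$. Put $\check\pi=\max(\hat\pi,\pi_0/2)$ and $R=(M-\kappa\hat q)/\sqrt\kappa$. Define the residuals
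$$S_1=\frac{X-K\hat p}{\check\pi\sqrt\kappa}=\frac{(1-\hat p)R_1-\hat pR_2}{\check\pi},\qquad S_2=\frac{\kappa\hat\pi-K}{\check\pi\sqrt\kappa}=\frac{R_3}{\check\pi},\qquad S_3=\frac{\sqrt m\,(N-\hat\lambda)}{\hat\lambda}.$$
Under $f(\cdot|\hat\theta)$ they would be uncorrelated, with the bounded variances
$$v_1=\frac{\hat\pi\hat p(1-\hat p)}{\check\pi^2},\qquad v_2=\frac{\hat\pi(1-\hat\pi)}{\check\pi^2},\qquad v_3=\frac m{\hat\lambda}\le1 .$$
Lemma 1 therefore gives, for every $x\in\mathbb R^3$,
$$E(S|\hat\theta)=0,\qquad E[(x\cdot S)^2|\hat\theta]\le\sum_jx_j^2v_j. \tag{6}$$

By (4), $E(e^{\pm R_j}|\hat\theta)\le e^{1/8}$ and $E(e^{\pm S_3}|\hat\theta)\le e$. So the conditional moments of $R$ and $S$ of each fixed order are uniformly bounded. Since $N=\hat\lambda(1+S_3/\sqrt m)$, every variable $F$ satisfies
$$\tilde E(F|\hat\theta)=E(F|\hat\theta)+m^{-1/2}E(FS_3|\hat\theta). \tag{7}$$
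Hence the same moments are bounded under $\tilde P$.

Let $\ell=\kappa^{1/10}$. Let $A$ be the event on which $|S_3|\le\ell$ and
$$\|\sqrt{M/\kappa}-\sqrt q\|\le\frac{\ell}{2\sqrt\kappa},\qquad\|\sqrt{M/\kappa}-\sqrt{\hat q}\|\le\frac{\ell}{2\sqrt\kappa}.$$
Square roots are taken coordinatewise, and $q$ is the true vector. We claim that
$$\tilde P(A^c)=O(\kappa^{-k})\quad\text{for every }k. \tag{8}$$

Indeed, for each of the at most $(\kappa+1)^2$ possible count vectors $\mu$, (3) with $q'=\mu/\kappa$ and $\lambda'=\hat\lambda$ gives
$$P(M=\mu|\hat\theta)\le e^{-\kappa\,KL(\mu/\kappa\,\|\,\hat q)}\le e^{-\kappa\|\sqrt{\mu/\kappa}-\sqrt{\hat q}\|^2}.$$
Also $P(|S_3|>\ell\,|\,\hat\theta)\le2e^{1-\ell}$. By (7) and the Cauchy–Schwarz inequality, $\tilde P(\cdot|\hat\theta)\le2P(\cdot|\hat\theta)^{1/2}$. Finally, the displayed bound holds with $q$ in place of $\hat q$ conditionally on $(\pi,p,N)$, and this conditional law is the same under $P$ and $\tilde P$. This proves (8).

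On $A$, for large $\kappa$, we have $K>0$, $\check\pi=\hat\pi$ and $\|R\|\le\ell$. Moreover $|\hat\pi-\pi|+|\hat p-p|=O(\ell/\sqrt\kappa)$.

### 2.3 An expansion of the bias

To prove statements that are uniform in $m\ge\kappa$, it suffices to consider sequences along which $\kappa\to\infty$ and $\kappa/m$ converges. Along such a sequence put
$$c=\lim\sqrt{\kappa/m}\ \text{ if }\pi_0<1,\qquad c=1\ \text{ if }\pi_0=1,$$
and define
$$\Psi=-\tilde E[S_1(S_2+cS_3)].$$
In both cases $C(\pi_0,c^2)>0$.

**Lemma 2.** *Under Assumption 1,*
$$\frac{\kappa\,b(H,G)}{C(\pi_0,\kappa/m)}=\frac{\Psi}{C(\pi_0,c^2)}+o(1).$$

*Proof.* Let $p^*=X/K$ if $K>0$, and $p^*=p$ otherwise. Then $\tilde Ep^*=\tilde Ep$, so $-b=\tilde E(p^*-\hat p)$. On $A$,
$$p^*-\hat p=\frac{S_1/\sqrt\kappa}{1-S_2/\sqrt\kappa}=\frac{S_1}{\sqrt\kappa}+\frac{S_1S_2}{\kappa}+O\left(\frac{|S_1|S_2^2}{\kappa^{3/2}}\right).$$
The variables $p^*-\hat p$, $S_1/\sqrt\kappa$ and $S_1S_2/\kappa$ are uniformly bounded everywhere. By (8),
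$$-\kappa b=\sqrt\kappa\,\tilde ES_1+\tilde E(S_1S_2)+O(\kappa^{-1/2}). \tag{9}$$

Use $E(S_1|\hat\theta)=0$, and apply (7) to $F=S_1$ and to $F=S_1S_3$. This gives
$$\sqrt m\,\tilde ES_1=\tilde E(S_1S_3)+O(m^{-1/2}). \tag{10}$$
For $\pi_0<1$ the lemma follows from (9), (10) and the continuity of $C$.

For $\pi_0=1$ we have $K=\kappa$, $\hat\pi=1$ and $S_2=0$. Then $-b=\tilde ES_1/\sqrt\kappa$ exactly, and (10) gives $\sqrt{\kappa m}\,b=\Psi+o(1)$. Now use $C(1,\varphi)=\sqrt\varphi\,C(1,1)$. ∎

## 3. An Upper Bound on the Bias

### 3.1 Residuals cannot be too small

Inequality (6) bounds the second moments of the residuals from above. We also need a lower bound, and it comes from the fact that $M$ really is multinomial. The next lemma holds for an arbitrary prior. Its proof uses a leave-one-out analogue of the identity of Stein (1981).

**Lemma 3.** *Fix a probability vector $q$, and let $M\sim Multinomial(\kappa,q)$. Let $\nu$ be a finite measure on pairs $(\hat q,z)$, where $\hat q$ is a probability vector and $z\in\mathbb R$. Given $M$, draw $(\hat q,z)$ from the law proportional to $\prod_j\hat q_j^{M_j}d\nu$, assumed to be almost surely well defined. For $a\in\mathbb R^3$, $a_0\in\mathbb R$ and $r>0$, put*
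$$\xi=\frac{a\cdot(M-\kappa\hat q)}{\sqrt\kappa}+a_0z,\qquad\alpha^2=\sum_jq_ja_j^2-(a\cdot q)^2 .$$
*Let $\mathcal B=\{\|\sqrt{\hat q}-\sqrt q\|\le\ell/\sqrt\kappa,\ |z|\le\ell\}$. Then*
$$E\left[\xi^2+\frac{(r\xi-a_0z)^2}{4r}\right]\ge\frac34\alpha^2-O\left(\frac{\ell^3}{\sqrt\kappa}+\kappa P(\mathcal B^c)\right). \tag{11}$$
*The implied constant depends only on $r$ and on a bound for $\|a\|+|a_0|$.*

*Proof.* First suppose that $\nu$ is carried by $\mathcal B$ and charges the set where all $\hat q_j>0$. Adding a constant to all $a_j$ changes neither $\xi$ nor $\alpha$, so assume $a\cdot q=0$. Write
$$\xi=\zeta-g,\qquad\zeta=\frac{a\cdot M}{\sqrt\kappa},\qquad g=h-a_0z,\qquad h=\sqrt\kappa\,a\cdot(\hat q-q).$$
Then $E\zeta^2=\alpha^2$ and $|g|,|h|=O(\ell)$. We claim that
$$E(\zeta g)=E\,\mathrm{Cov}(g,h|M)+O(\ell^3/\sqrt\kappa). \tag{12}$$

Let $M'$ be the counts in the first $\kappa-1$ trials. Let $E_0$ denote the posterior expectation given $M'$. Let $E_j$ denote the posterior expectation given $M'$ and one more trial in category $j$. Exchangeability of the trials and $a\cdot q=0$ give
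$$E(\zeta g)=\sqrt\kappa\sum_ja_jq_j\,E[E_jg-E_0g]. \tag{13}$$
With $\bar q_j=E_0\hat q_j>0$, Bayes' formula gives
$$\bar q_j(E_jg-E_0g)=\mathrm{Cov}_0(g,\hat q_j).$$

Put $\delta_j=E_0|\hat q_j-q_j|$. The $L_1$ distance between the posteriors $E_j$ and $E_0$ is $t_j=E_0|\hat q_j-\bar q_j|/\bar q_j$. We have $t_j\le2$, $\bar q_jt_j\le2\delta_j$ and $|q_j-\bar q_j|\le\delta_j$. Hence $q_jt_j\le4\delta_j$ and $(q_j+\bar q_j)t_j\le6\delta_j$. By the Cauchy–Schwarz inequality,
$$\delta_j^2\le E_0(\sqrt{\hat q_j}-\sqrt{q_j})^2\;E_0(\sqrt{\hat q_j}+\sqrt{q_j})^2\le\frac{2\ell^2}{\kappa}(q_j+\bar q_j).$$
It follows that
$$\delta_jt_j\le12\,\ell^2/\kappa,\qquad q_jt_j\le8\,\ell/\sqrt\kappa .$$

By the first bound, replacing $q_j$ by $\bar q_j$ inside the expectation in (13) costs $O(\ell^3/\sqrt\kappa)$. The result of this replacement is $E\,\mathrm{Cov}_0(g,h)$. Also $|\mathrm{Cov}_j(g,h)-\mathrm{Cov}_0(g,h)|=O(\ell^2t_j)$, so by the second bound
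$$E\,\mathrm{Cov}(g,h|M)=E\sum_jq_j\mathrm{Cov}_j(g,h)=E\,\mathrm{Cov}_0(g,h)+O(\ell^3/\sqrt\kappa).$$
This proves (12).

Now $[E(\xi|M)]^2\ge\zeta E(\xi|M)-\zeta^2/4$. Therefore
$$E\xi^2\ge\frac34\alpha^2-E(\zeta g)+E\,\mathrm{Var}(g|M)=\frac34\alpha^2+E\,\mathrm{Cov}(\xi,a_0z|M)+O(\ell^3/\sqrt\kappa).$$
Since $4r\,\mathrm{Cov}(\xi,a_0z|M)\ge-\mathrm{Var}(r\xi-a_0z|M)$, (11) follows in this case.

For a general $\nu$, restrict it to $\mathcal B$, and add an atom at a point of $\mathcal B$ with all $\hat q_j>0$. Apply the case just proved, and let the mass of the atom tend to zero. For each $M$ of positive probability, the posterior converges in total variation. Its limit is the original posterior conditioned on $\mathcal B$ if $P(\mathcal B|M)>0$, and is the atom otherwise.

In either case the limit equals the original posterior restricted to $\mathcal B$, plus a measure on $\mathcal B$ of mass $P(\mathcal B^c|M)$. The integrand in (11) is nonnegative, and it is $O(\kappa)$ on $\mathcal B$. This gives (11). ∎

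### 3.2 The variance deficit

Put
$$\sigma_1^2=\frac1{4\pi_0},\qquad\sigma_2^2=\frac{1-\pi_0}{\pi_0},\qquad\sigma_3^2=1,$$
and define the deficit in the direction $x$ by
$$\Delta(x)=\sum_jx_j^2\,\tilde Ev_j-\tilde E(x\cdot S)^2 .$$

**Lemma 4.** *Under Assumption 1, for every fixed $x\in\mathbb R^3$,*
$$-o(1)\le\Delta(x)\le\frac14\left(\sqrt{\sigma_1^2x_1^2+\sigma_2^2x_2^2+x_3^2}+|x_3|\right)^2+o(1).$$

*Proof.* The left inequality follows from (6) and (7).

For the right one, fix $r>0$ and condition on the true $(\pi,p,N)$. Then $M$ is multinomial, and $\hat\theta$ is a posterior draw under the prior $e^{-\lambda}\lambda^N dG(\theta)$. Apply Lemma 3 with
$$z=S_3,\qquad a_0=x_3,\qquad a=\pi^{-1}\big(x_1(1-p),\,-x_1p,\,x_2\big).$$
Here
$$\alpha^2=x_1^2\frac{p(1-p)}\pi+x_2^2\frac{1-\pi}\pi\le\sigma_1^2x_1^2+\sigma_2^2x_2^2 .$$

We have $A\subset\mathcal B$, and on $A$
$$\xi=x\cdot S+O(\ell^2/\sqrt\kappa),\qquad\alpha^2=x_1^2v_1+x_2^2v_2+O(\ell/\sqrt\kappa).$$
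Integrate (11) under $\tilde P$, using (8), the moment bounds and $\ell^3/\sqrt\kappa\to0$. With $U=\tilde E\alpha^2$ and $V=x_3^2\,\tilde Ev_3\le x_3^2$, we get
$$\tilde E(x\cdot S)^2\ge\frac34U-\frac1{4r}\tilde E(r\,x\cdot S-x_3S_3)^2-o(1)\ge\frac34U-\frac{r^2U+(1-r)^2V}{4r}-o(1).$$
The last step uses the left inequality of the lemma. Hence
$$\Delta(x)\le\frac14\Big[(1+r)(U+V)+(1+r^{-1})V\Big]+o(1).$$
Insert the upper bounds for $U$ and $V$, and take the infimum over $r>0$. ∎

**Theorem 1.** *For every $\pi_0\in(0,1]$ and $\epsilon>0$ there is $\kappa_0$ with the following property. If $m\ge\kappa\ge\kappa_0$ and $H$ satisfies Assumption 1, then almost surely every sequence of GMLEs satisfies*
$$\limsup_{n\to\infty}|e_n|\le(1+\epsilon)\,\frac{C(\pi_0,\kappa/m)}{\kappa}.$$

*Proof.* By (5) and Lemma 2, it suffices to show that $|\Psi|\le C(\pi_0,c^2)+o(1)$. For $t>0$,
$$4t\,\Psi=\Delta(t,1,c)-\Delta(t,-1,-c).$$
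Put $\beta=\sqrt{\sigma_2^2+c^2}>0$. Lemma 4 gives
$$|\Psi|\le\frac{\big(\sqrt{t^2\sigma_1^2+\beta^2}+c\big)^2}{16\,t}+o(1). \tag{14}$$

Let $s$ maximize $\sqrt{1-s^2}\,(c+s\beta)$ on $[0,1]$. Then $0<s<1$, and the first-order condition is $s(c+s\beta)=\beta(1-s^2)$. Equivalently, $\beta+cs=2\beta(1-s^2)$. Choose $t\sigma_1=\beta\sqrt{1-s^2}/s$. The fraction in (14) becomes
$$\frac{\sigma_1(\beta+cs)^2}{16\,\beta s\sqrt{1-s^2}}=\frac{\sigma_1\beta(1-s^2)^{3/2}}{4s}=\frac{\sigma_1}4\sqrt{1-s^2}\,(c+s\beta)=C(\pi_0,c^2).\qquad∎$$

## 4. Populations That Attain the Bound

### 4.1 The normal limit

For a symmetric matrix $Q$, let $Q_+$ be the matrix obtained by replacing its negative eigenvalues by zero. The formula in the next lemma is the reverse water-filling formula of rate-distortion theory; see Cover and Thomas (2006, Chapter 10). We derive it from two moment conditions, because these pass easily to a limit.

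**Lemma 5.** *Let $W\sim N(0,\Sigma)$, with $\Sigma$ positive definite. Given $W$, let $\tau$ have the law proportional to $e^{-\|W-\tau\|^2/2}dF(\tau)$, for some distribution $F$. Put $\rho=W-\tau$. Suppose that $J:=E\rho\rho^T\preceq I$ and $E\rho\tau^T=0$. Then $J=I-(I-\Sigma)_+$.*

*Proof.* Let $\mu(w)=E(\rho|W=w)$ and $V=E\,\mathrm{Cov}(\tau|W)$, so that $0\preceq V\preceq J$. The Jacobian of $\mu$ is $I-\mathrm{Cov}(\tau|W=w)$, which is integrable. Stein's identity gives
$$J=E\rho W^T=E\,\mu(W)W^T=(I-V)\Sigma .$$
Thus $J\Sigma^{-1}=I-V$ is symmetric, so $J$ and $\Sigma$ commute. Regressing $\mu(W)$ on $W$ gives
$$J=V+E\,\mu(W)\mu(W)^T\succeq V+J\Sigma^{-1}J .$$

On a common eigenvector, let $j$ and $\sigma$ be the eigenvalues of $J$ and $\Sigma$. The eigenvalue of $V$ is $v=1-j/\sigma\ge0$. The last inequality reads $jv\ge v$. Since $j\le1$, either $v=0$ or $j=1$. Hence $j=\min(1,\sigma)$. ∎

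### 4.2 The construction

Consider a sequence of pairs $(\kappa,m)$ as in Subsection 2.3. Suppose first that $\pi_0<1$. Put $\pi_1=\pi_0+\kappa^{-1/4}$ and $m_1=m+m^{3/4}$, and define
$$W=\left(\frac{2X-K}{\sqrt{\kappa\pi_1}},\ \frac{\kappa\pi_1-K}{\sqrt{\kappa\pi_1(1-\pi_1)}},\ \frac{N-m_1}{\sqrt{m_1}}\right).$$
Let $\tau(\theta)$ be the mean of $W$ under $f(\cdot|\theta)$. At $\theta=(\pi_1,1/2,m_1)$, the vector $W$ has mean zero and covariance $I$.

Let $\mathbf e=(0,0,1)^T$. Fix a covariance matrix $\Lambda$ such that $\Sigma=\Lambda+I-\mathbf e\mathbf e^T$ is positive definite. Define a population $H_\Lambda$ as follows:

- Draw $T\sim N(0,\Lambda)$, and replace it by $0$ if $\|T\|>\ell$.
- Solve $\tau(\pi,p,\lambda)=T$, and set $N=\lceil\lambda\rceil$.

For large $\kappa$ this is well defined. It satisfies Assumption 1, with $m\le N\le m+2m^{3/4}+1$.

If $\pi_0=1$, take $\pi\equiv\pi_1=1$. Then $\hat\pi=1$. Delete the second coordinate from all vectors and matrices in this subsection, and omit the terms containing $\sigma_2=0$.

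**Lemma 6.** *Let $D=(\mathbf e\mathbf e^T-\Lambda)_+$. For any choice of $G\in\Gamma(H_\Lambda)$ along the sequence,*
$$\Psi\to\sigma_1(\sigma_2D_{12}+cD_{13}).$$

*Proof.* By the central limit theorem applied conditionally on $T$, we have $W\Rightarrow N(0,\Sigma)$. The fourth moments of $W$ are bounded. By Lemma 1, $\hat\tau:=\tau(\hat\theta)=E(W|\hat\theta)$. So $\hat\tau$ has bounded fourth moments too, and $E(W-\hat\tau)\hat\tau^T=0$. Pass to a subsequence along which the law $F_\kappa$ of $\hat\tau$ converges weakly to some $F$.

The law of $\hat\tau$ given $W=w$ is proportional to $k_\kappa(w,\tau)\,dF_\kappa(\tau)$, where
$$k_\kappa=\exp\{-\kappa\,KL(M/\kappa\,\|\,q)-N\log(N/\lambda)+N-\lambda\}\le1 .$$
Here $(M,N)$ corresponds to $w$, and $(q,\lambda)$ to $\tau$. Taylor's formula gives $k_\kappa(w,\tau)\to e^{-\|w-\tau\|^2/2}$, uniformly on bounded sets.

By tightness and $k_\kappa\le1$, whenever $w_\kappa\to w$ these conditional laws converge weakly to the normal posterior under $F$ at $w$. By the extended continuous mapping theorem, $(W,\hat\tau)$ converges in law to a pair $(W,\tau)$ of the form considered in Lemma 5. Second moments converge, so $E\rho\tau^T=0$.

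Tightness of $\hat\tau$ gives $\hat\pi\to\pi_0$, $\hat p\to1/2$ and $\hat\lambda/m\to1$ in probability. Hence, in probability,
$$S_j-\sigma_j(W_j-\hat\tau_j)\to0,\qquad v_j\to\sigma_j^2 .$$
Also $N/EN\to1$ uniformly. By the moment bounds, both $E(S_jS_k)$ and $\tilde E(S_jS_k)$ tend to $\sigma_j\sigma_kJ_{jk}$, and (6) gives $J\preceq I$.

Lemma 5 now yields $J=I-D$. This limit does not depend on the subsequence, and the lemma follows. ∎

**Theorem 2.** *For every $\pi_0\in(0,1]$ and $\epsilon>0$ there is $\kappa_0$ with the following property. For all $m\ge\kappa\ge\kappa_0$ there is a population $H$ that satisfies Assumption 1, has $m\le N\le(1+\epsilon)m$, and for which almost surely every sequence of GMLEs satisfies*
$$\liminf_{n\to\infty}e_n\ge(1-\epsilon)\,\frac{C(\pi_0,\kappa/m)}{\kappa}.$$

*Proof.* By (5) and Lemma 2, it suffices to make the limit in Lemma 6 arbitrarily close to $C(\pi_0,c^2)$. Take $\beta$ and $s$ from the proof of Theorem 1, and define the unit vectors
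$$\omega=\left(\sqrt{1-s^2},\ \frac{s\sigma_2}\beta,\ \frac{sc}\beta\right)^T,\qquad u=\frac{\mathbf e+\omega}{\|\mathbf e+\omega\|}.$$
Then $u_3u=(\mathbf e+\omega)/2$. For $L>0$ let $\Lambda=L(I-uu^T)$. Since $u_1>0$, the matrix $\Sigma$ is positive definite.

The matrix $\mathbf e\mathbf e^T-\Lambda$ has at most one positive eigenvalue. Its quadratic form at a unit vector $x$ is
$$x_3^2-L\big(1-(u\cdot x)^2\big),$$
which equals $u_3^2>0$ at $x=u$. So its top eigenvector $x$ satisfies $1-(u\cdot x)^2\le1/L$, and its top eigenvalue tends to $u_3^2$ as $L\to\infty$. Therefore
$$D\to u_3^2\,uu^T=\tfrac14(\mathbf e+\omega)(\mathbf e+\omega)^T .$$
Consequently
$$\sigma_1(\sigma_2D_{12}+cD_{13})\to\frac{\sigma_1}4\,\omega_1(\sigma_2\omega_2+c\,\omega_3+c)=\frac{\sigma_1}4\sqrt{1-s^2}\,(c+s\beta)=C(\pi_0,c^2).\qquad∎$$

**Remark:** In Lemma 6, $D=0$ exactly when $\Lambda\succeq\mathbf e\mathbf e^T$, that is, when $\mathrm{Var}(T_3|T_1,T_2)\ge1$ under $N(0,\Lambda)$. In this family, what matters is therefore the dispersion of $N$ *given* $(\pi,p)$. In the populations of Theorem 2, $\mathrm{Var}(N)/EN$ tends to $L(1-u_3^2)$, which is large. Checking that the sizes are overdispersed relative to the Poisson would not reveal the problem.

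## 5. Numerical Example

Table 1 evaluates formula (2); it does not report a simulation.

**Table 1.** The constant $C(\pi_0,\varphi)$, where $\varphi=\kappa/m$ bounds the sampling fraction.

| $\pi_0$ | $\varphi=0$ | $\varphi=0.1$ | $\varphi=1$ |
|---|---|---|---|
| 0.2 | 0.280 | 0.347 | 0.524 |
| 0.5 | 0.088 | 0.134 | 0.262 |
| 1 | 0 | 0.051 | 0.162 |

With full response the leading term of the worst-case bias is $0.162/\sqrt{\kappa m}$, which is negligible for large strata. With $\pi_0=0.5$ it is at least $0.088/\kappa$ for every $m$, against the bound $2^{-\kappa}$ for the naive estimator.

These are first-order statements. We have not computed $\kappa_0$, and we do not determine the worst-case bias at a given small $\kappa$.

## 6. Incorporating General Covariates

Greenshtein (2025) suggests the same device for covariates in general. Replace $N$ by a covariate $Z$ with finitely many values, whose joint law with $(\pi,p)$ is arbitrary. Replace the Poisson factor of $f$ by a working density $g(z|\lambda)$. We assume that $\lambda$ ranges over a compact metric space, and that for each value $z$ of $Z$ the function $g(z|\cdot)$ is continuous and not identically zero. The Poisson family is covered, by the reduction to bounded $\lambda$ in Subsection 2.1.

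We now estimate the *unweighted* mean $Ep$ by $E_{\hat G}p$.

**Theorem 3.** *For every $\pi_0\in(0,1)$ and $\epsilon>0$ there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$.*

*i) For every such covariate and working family, and every population with $\pi\ge\pi_0$, almost surely every sequence of GMLEs satisfies*
$$\limsup_{n\to\infty}|E_{\hat G}p-Ep|\le(1+\epsilon)\frac{\sqrt{1-\pi_0}}{16\,\pi_0\,\kappa}.$$

*ii) There is such a population, with one covariate treated as Poisson, for which almost surely every sequence of GMLEs satisfies*
$$\liminf_{n\to\infty}\,(E_{\hat G}p-Ep)\ge(1-\epsilon)\frac{\sqrt{1-\pi_0}}{16\,\pi_0\,\kappa}.$$

*Proof.* Inequality (3) and the argument for limit points do not use the Poisson form. Taking $\lambda'=\hat\lambda$ in (3) gives all the statements of Lemma 1 about $M$.

Repeat Sections 2 and 3 with $S_3=0$ and $\tilde E=E$. In the proof of Lemma 4, condition on $(\pi,p,Z)$, use the prior $g(Z|\lambda)\,dG(\theta)$, and take $x_3=0$. No constant depends on $Z$ or $g$. Since $ES_1=0$, (9) becomes
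$$\kappa\,E(\hat p-p)=-E(S_1S_2)+O(\kappa^{-1/2}).$$
The proof of Theorem 1 with $c=0$ bounds the absolute value of the right side by $C(\pi_0,0)+o(1)$. This is i).

For ii), take $Z=N$ in the populations of Theorem 2 with $m=\kappa^2$, so that $c=0$. The proof of Lemma 6 shows that $E(S_1S_2)$ and $\tilde E(S_1S_2)$ have the same limit. ∎

**Remark:** If the covariate is left out, every limit point $G$ of the GMLE reproduces the law of $(X,K)$. Then
$$E_Gp=E[X/K;\,K>0]+E_G[p(1-\pi)^\kappa],$$
and the last term lies in $[0,P(K=0)]$. The same holds for the true distribution, so the bias is at most $(1-\pi_0)^\kappa$. Thus one covariate can turn an exponentially small bias into one of order $1/\kappa$. Further covariates cannot increase the worst-case leading constant.

For weights there is a simple remedy, the survey-weighted likelihood used by Binder (1983) among others. Maximize $\sum_iN_i\log f_G(X_i,K_i)$ over distributions of $(\pi,p)$, and report $E_{\hat G}p$. The argument just given, applied under $\tilde P$, bounds its large-sample bias for the weighted proportion by $(1-\pi_0)^\kappa$.
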